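# Exact Gradient Updates for Very Large Sparse Targets with Arbitrary Class Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a dense output layer with $D$ classes on a hidden layer of size $d$ naively costs $O(Dd)$ per example, even when the targets are sparse. Vincent, de Brébisson and Bouthillier reduced this to $O(d^2)$, with no approximation, for *spherical* losses. These must give all non-target classes the same weight and the same learning rate. We remove that restriction. For the larger family of *ellipsoidal* losses, with an arbitrary weight and learning rate for every class, we compute the exact loss, backpropagated gradient and weight update in $d^2\,\mathrm{polylog}\,D$ amortized arithmetic operations per one-hot example. Hidden representations arrive online, and only the target indices are read ahead. We prove that this cost is optimal up to logarithmic factors. We also prove that reading ahead is necessary: without it, the optimal dependence on $D$ is $\sqrt D$, up to logarithmic factors. With $r\ge2$ vectors of class weights it is $D^{1-1/r}$, with or without reading ahead. The lower bounds are unconditional for deterministic algorithms in real arithmetic.

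## 1 Introduction

Language models and recommender systems predict sparse targets over a very large set of classes. Their outputs are dense, so one step of stochastic gradient descent changes the whole $D\times d$ output matrix $W$. Vincent, de Brébisson and Bouthillier [1, 2] showed how to perform that step implicitly in $O(d^2)$ operations. They maintain the Gram matrix $W^TW$ and a factorization $W=VU$. Their method covers the spherical losses, which see the non-target outputs only through the sum and the squared norm of the output vector [2, 3].

In applications, classes often have very different frequencies and are weighted accordingly. The loss then involves a *weighted* Gram matrix. Earlier work deals with this matrix in one of two ways:

- *Batch and alternating methods* recompute it by a pass over all classes [4, 5]. This is affordable only when the parameters of all classes change infrequently.
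- *Estimation methods* keep a stochastic estimate of it [6]. They allow frequent steps, but do not follow the exact gradient.

To our knowledge, no exact per-example update with cost sublinear in $D$ was known for general weights. We give one, and we determine the best possible dependence on $D$. Here are the costs per one-hot example, with $\tilde O$ and $\tilde\Theta$ hiding powers of $\log D$. The $\tilde\Theta$ entries are for fixed $d$.

| Class weights | Target indices read ahead | Target indices online |
|---|---|---|
| uniform [1, 2] | $O(d^2)$ | $O(d^2)$ |
| one arbitrary vector | $\tilde O(d^2)$ and $\Omega(d^2+\log D)$ | $\tilde\Theta(\sqrt D)$ |
| $r\ge2$ arbitrary vectors | $\tilde\Theta(D^{1-1/r})$ | $\tilde\Theta(D^{1-1/r})$ |

Reading ahead is available whenever one trains on a stored dataset in a pre-shuffled order.

Several of our tools come from elsewhere. Recursion on time with polynomial transition matrices is familiar from fast Padé approximation [7], and lookahead from dynamic matrix algorithms [8]. Lemma 1 is a local version of Storjohann's outer product formula [9]. The periodic rebuilding in Theorem 2 is in the style of Reif and Tate [10]. The lower bounds adapt incompressibility [11], information transfer [12] and transcendence degree [13] arguments. The main new algorithmic step is Lemma 2. It updates a whole sequence of Gram matrices without ever multiplying two matrices, which is what keeps the cost quadratic in $d$.

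## 2 The problem

### 2.1 Problem definition and setup

An example consists of a last hidden representation $h\in\mathbb R^d$ and a target $y\in\mathbb R^D$ with support $S$, where $|S|\le K\le d\le D$. The output is $o=Wh$. Row $j$ of $W$, viewed as a column vector, is $w_j$.

**Loss family.** Each class $j$ has a fixed weight $\mu_j\in\mathbb R$, learning rate multiplier $\rho_j\in\mathbb R$ and feature vector $\beta_j\in\mathbb R^d$. All three are arbitrary. An *ellipsoidal loss* has the form

$$L=f(q,s,o_S),\qquad q=\sum_j\mu_jo_j^2,\qquad s=\sum_jo_j\beta_j .$$

The differentiable function $f$ may depend on the example, and in particular on $y$. We assume that its value and gradient cost $O(d^2)$. The spherical family is the case $\mu_j=\rho_j=1$, $\beta_j=e_1$. New members include:

- the weighted squared error $\sum_j\mu_j(o_j-y_j)^2$;
- the log loss of a spherical softmax with a class prior, $p_j\propto\mu_j(o_j+\epsilon)^2$;
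- the log loss of a Taylor softmax with a class prior, $p_j\propto\mu_j(1+o_j+o_j^2/2)$.

**Training procedure.** At each step we must return $L$ and $\nabla_h=\partial L/\partial h$ before seeing the next $h$. We must also perform, implicitly, the update

$$w_j\leftarrow w_j-\eta\rho_j\frac{\partial L}{\partial o_j}\,h\qquad(j=1,\dots,D),\tag{1}$$

where $\eta$ may vary from step to step. *Lookahead* means that the supports of the next $D$ targets are known.

**Cost model.** As in [1, 2], we count exact operations on real numbers. Amortized upper bounds refer to runs of at least $D$ examples. We use the following standard facts [14, Chapters 8–10]. Each of these tasks takes $N\,\mathrm{polylog}\,N$ operations:

- multiplying two polynomials of degree $N$, or inverting a power series modulo $x^N$;
- evaluating a polynomial of degree $N$ at $N$ points, or interpolating at $N$ distinct points;
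- expanding a sum of $N$ fractions $a_j/(1-c_jx)$ modulo $x^N$, by adding them along a binary tree.

### 2.2 The easy part: equal weights

Put $c_j=\rho_j\mu_j$ and call it the *node* of class $j$. For the weighted squared error, a non-target row is updated by

$$w_j\leftarrow(I-2\eta c_jhh^T)w_j .$$

If all nodes are equal, all these rows are multiplied by the same matrix. The factor $U$ of [1] accumulates these matrices, provided that they are invertible.

### 2.3 The hard part: distinct weights

With distinct nodes, every class would need its own $U$. The Gram matrix also ceases to be sufficient. Updating $\sum_j\mu_jw_jw_j^T$ requires the moments $\sum_j\mu_jc_j^kw_jw_j^T$ for $k=1,2$. Updating those requires $k=3,4$, and so on.

Our approach rests on the fact that the $k$-th moment is not needed for about $k/2$ steps. High moments can therefore be updated rarely and in bulk.

## 3 An efficient algorithm for the exact update with class weights

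### 3.1 Computing the loss and the gradient with respect to $h$

Let $Q=\sum_j\mu_jw_jw_j^T$ and $C=\sum_jw_j\beta_j^T$. Write $f_q$, $f_s$ and $f_j$ for the partial derivatives of $f$ with respect to $q$, $s$ and the entry $o_j$ of $o_S$. Then

$$q=h^TQh,\qquad s=C^Th,\qquad \nabla_h=2f_qQh+Cf_s+\sum_{j\in S}f_jw_j.\tag{2}$$

Define the *state* of class $j$ as $u_j=(w_j,\rho_j\beta_j,\beta_j)\in\mathbb R^n$, with $n=3d$. Both $Q$ and $C$ are blocks of a matrix

$$\Gamma=\sum_j\kappa_ju_ju_j^T,$$

with *masses* $\kappa_j=\mu_j$ for $Q$ and $\kappa_j=1$ for $C$. So it suffices to know the states of the targets and to multiply $\Gamma$ by $O(1)$ vectors. We describe the bookkeeping for one choice of masses. It is carried out for both.

For $j\notin S$, the update (1) is

$$w_j\leftarrow w_j-\eta hf_s^T(\rho_j\beta_j)-2\eta f_q\,c_j\,hh^Tw_j .$$

At step $t$, every non-target state thus follows

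$$u_j\leftarrow T_t(c_j)u_j,\qquad T_t(z)=T_t^0+zT_t^1.\tag{3}$$

The algorithm uses only three properties of this update:

- $T_t^1$ has rank at most $m$;
- $T_t^0$ can be applied to a vector in $O(mn)$ operations;
- the target set $S_t$ has at most $mK$ elements.

Here $m=1$. We keep the parameter for the minibatch case.

### 3.2 Representing many updates of $W$ at once

For an interval of steps $I=\{a,\dots,b\}$, let $S_I=\bigcup_{t\in I}S_t$ and $P_I(z)=T_b(z)\cdots T_a(z)$. During $I$, the state of a class $j\notin S_I$ is multiplied by $P_I(c_j)$. This single polynomial matrix takes the place of $U$.

Call an $n\times n$ polynomial matrix in $z$ an *$\ell$-product* if its entries have degree at most $\ell$ and all its minors have degree at most $m\ell$. Every minor of $T_t$ has degree at most $m$, by multilinearity in the columns and the rank bound. By the Cauchy–Binet formula, $P_I$ is an $|I|$-product.

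From now on put $z=1/x$ and work with formal Laurent series in $x$. For such a series or matrix $X$, let $X_-$ collect the terms with negative exponent, and let $X_+=X-X_-$. We call $X$ *regular* if $X_-=0$. Its *pole order* is the least $k\ge0$ for which $x^kX$ is regular. We write $X\equiv Y\pmod{x^k}$ if $x^{-k}(X-Y)$ is regular.

An $\ell$-product can have a pole of high order in only a few directions.

**Lemma 1.** Given an $\ell$-product $P$, we can compute in $\tilde O(m\ell n^2)$ operations a decomposition

$$P=G+\sum_ix^{-k_i}a_ib_i^T,\qquad 1\le k_i\le\ell,\qquad\sum_ik_i\le m\ell .$$

Here $G$ is a polynomial matrix in $x$ of degree less than $\ell$, and $a_i,b_i$ are polynomial vectors in $x$ of degree less than $k_i$.

*Proof.* We run Gaussian elimination with complete pivoting, starting from $P^{(0)}=P$. Stop when $P^{(i-1)}$ is regular. Otherwise, choose an entry $\pi_i$ of largest pole order $k_i$. Let $\hat a_i$ be its column multiplied by $x^{k_i}$, and let $\hat b_i^T$ be its row divided by $\pi_i$. Both vectors are regular. Set

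$$P^{(i)}=P^{(i-1)}-x^{-k_i}\hat a_i\hat b_i^T .$$

The pivot row and column become zero and remain zero, and $\ell\ge k_1\ge k_2\ge\cdots$. The product $\pi_1\cdots\pi_i$ is, up to sign, a minor of $P$. Its pole order $k_1+\dots+k_i$ is therefore at most $m\ell$.

Let $a_i,b_i$ be the truncations of $\hat a_i,\hat b_i$ modulo $x^{k_i}$. They are determined by $P^{(i-1)}_-$, and

$$P^{(i)}_-=P^{(i-1)}_--(x^{-k_i}a_ib_i^T)_- .$$

So only the negative parts need to be stored. Round $i$, including the search for the next pivot, costs $\tilde O(k_in^2)$. At termination, $G=P-\sum_ix^{-k_i}a_ib_i^T$ is regular and has degree less than $\ell$. ∎

### 3.3 Bookkeeping: keeping the moments up to date

For a set $J$ of classes, collect the moments in the series

$$F_J=\sum_{j\in J}\frac{\kappa_ju_ju_j^T}{1-c_jx}.$$

Its constant term is the contribution of $J$ to $\Gamma$. For every polynomial $g$,

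$$\Big(\frac{g(1/x)}{1-cx}\Big)_+=\frac{g(c)}{1-cx},\tag{4}$$

as one checks on monomials. Replacing each $u_j$ by $P(c_j)u_j$ therefore amounts to

$$F_J\leftarrow(PF_JP^T)_+.\tag{5}$$

Evaluating (5) directly would require matrix products, which are too expensive. We leave those products unevaluated, and store a separate expression for each level of precision.

Training is divided into *phases* of $N$ steps, where $N$ is the power of two with $D/(2m)<N\le D/m$. Put $\Lambda=2\log_2N+1$. For powers of two $\nu,\ell\le N$ we define:

- A *$\nu$-matrix* is an explicitly stored $n\times n$ matrix of Laurent polynomials with exponents in $[-2\nu,\Lambda\nu]$.
- A *$\nu$-formula* is a $\nu$-matrix, or an unevaluated expression $X\Phi Y+E$, where $X,Y,E$ are $\nu$-matrices and $\Phi$ is a pointer to a $\nu$-formula. Its *depth* is the number of nested expressions.
- An *$(\ell,p)$-summary* of a regular matrix $F$ is a list of $\nu$-formulas $\Phi_\nu$, for $\nu=1,2,4,\dots,\ell$, with $\Phi_\nu\equiv F\pmod{x^{p\nu}}$.

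All our formulas will have depth $O(\log D)$. Such a formula can be multiplied exactly, on either side, by a vector with exponents in $[-2\nu,\Lambda\nu]$ in $\tilde O(\nu n^2)$ operations. Indeed, this takes $O(\log D)$ matrix-vector products, in which all exponents have size $\tilde O(\nu)$.

**Lemma 2.** Let $A,B$ be $\ell$-products, and let $0\le p\le\Lambda-2$. From an $(\ell,p+2)$-summary of a regular matrix $F$, we can compute in $\tilde O(m\ell n^2)$ operations both the matrix $(AFB)_-$ and an $(\ell,p)$-summary of $(AFB)_+$. The depth increases by one.

*Proof.* Decompose $A$ by Lemma 1. For $\nu=\frac12,1,2,\dots,\ell$, put

$$A_\nu=G+\sum_{k_i\le\nu}x^{-k_i}a_ib_i^T .$$

Then $A_{1/2}$ is regular, $A_\ell=A$, and $A_\nu$ has pole order at most $\nu$. Since $\sum_i k_i\le m\ell$, the difference $A_\nu-A_{\nu/2}$ consists of at most $2m\ell/\nu$ rank-one terms. Define $B_\nu$ in the same way. All these matrices can be written out in $\tilde O(m\ell n^2)$ operations.

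Let $Z_\nu=A_\nu FB_\nu$. For $\nu\ge1$, let

$$\Delta_\nu=Z_\nu-Z_{\nu/2}=(A_\nu-A_{\nu/2})FB_\nu+A_{\nu/2}F(B_\nu-B_{\nu/2}).\tag{6}$$

We use the following precision rule. Suppose that $X,Y$ have pole order at most $\nu$. If each factor of $XFY$ is replaced by one congruent to it modulo $x^{(p+2)\nu}$, then the product is unchanged modulo $x^{p\nu}$.

*Computing the differences.* In (6), replace $F$ by $\Phi_\nu$, and truncate the factors $B_\nu$ and $A_{\nu/2}$ modulo $x^{(p+2)\nu}$. Expand the two differences into their rank-one terms. Each term then requires one product of $\Phi_\nu$ with a vector, one further matrix-vector product and one outer product. This costs $\tilde O(\nu n^2)$, and there are at most $4m\ell/\nu$ terms. We obtain $\Delta_\nu$ modulo $x^{p\nu}$ in $\tilde O(m\ell n^2)$ operations, for each of the $O(\log D)$ values of $\nu$.

*The negative part.* We have $AFB=Z_{1/2}+\sum_\nu\Delta_\nu$, and $Z_{1/2}$ is regular. Since $p\ge0$, we now know exactly

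$$R=(AFB)_-=\sum_\nu(\Delta_\nu)_- .$$

*The new summary.* For each $\nu\ge1$,

$$(AFB)_+=Z_\nu+E_\nu,\qquad E_\nu=\sum_{\nu'>\nu}\Delta_{\nu'}-R .$$

We know every term of $E_\nu$ modulo $x^{p\nu}$. Moreover, $E_\nu=(AFB)_+-Z_\nu$ has pole order at most $2\nu$. Its truncation $\tilde E_\nu$ modulo $x^{p\nu}$ is therefore a $\nu$-matrix. Let $\tilde A_\nu,\tilde B_\nu$ be the truncations of $A_\nu,B_\nu$ modulo $x^{(p+2)\nu}$. By the precision rule, the $\nu$-formula

$$\tilde A_\nu\Phi_\nu\tilde B_\nu+\tilde E_\nu$$

is congruent to $(AFB)_+$ modulo $x^{p\nu}$. ∎

### 3.4 Putting it all together: the algorithm and its cost

The recursive procedure $\mathrm{Run}(I)$ carries out the steps of an interval $I$ whose length is a power of two.

- **Input:** the states of the classes in $S_I$, and an $(|I|,\,2\log_2|I|+1)$-summary $\Sigma$ of the series of all other classes. Both refer to the start of $I$.
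- **Output:** the matrix $P_I$, and the states of the classes in $S_I$ at the end of $I$.

If $I=\{t\}$, then for any vector $v$ the product $\Gamma v$ is the constant term of $\Phi_1v$ plus $(\sum_{j\in S_t}\kappa_ju_ju_j^T)v$. We read $h$, output $L$ and $\nabla_h$ using (2), update the target states using (1), and return them with $T_t$.

Otherwise, $I$ has two halves $I',I''$ of length $\ell$, and we proceed as follows.

**Algorithm 1: $\mathrm{Run}(I)$ for $|I|=2\ell$**

| Step | Operation | Cost |
|---|---|---|
| 1 | Expand the series of $S_I\setminus S_{I'}$ and add it to $\Sigma$, giving $\Sigma'$ | $\tilde O(mK\ell n^2)$ |
| 2 | Call $\mathrm{Run}(I')$ with $\Sigma'$, obtaining $P'$ | recursive |
| 3 | Set $u_j\leftarrow P'(c_j)u_j$ for $j\in S_I\setminus S_{I'}$ | $\tilde O(mK\ell n^2)$ |
| 4 | Apply Lemma 2 to the original $\Sigma$, with $A=P'$ and $B=P'^T$ | $\tilde O(m\ell n^2)$ |
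| 5 | Add the current series of $S_I\setminus S_{I''}$ to the result, giving $\Sigma''$ | $\tilde O(mK\ell n^2)$ |
| 6 | Call $\mathrm{Run}(I'')$ with $\Sigma''$, obtaining $P''$ | recursive |
| 7 | Set $u_j\leftarrow P''(c_j)u_j$ for $j\in S_I\setminus S_{I''}$ | $\tilde O(mK\ell n^2)$ |
| 8 | Compute $P_I=P''P'$ | $\tilde O(m\ell n^2)$ |

In steps 1 and 5 we add the series, truncated modulo $x^{\Lambda\nu}$, to each formula with $\nu\le\ell$. Steps 3 and 7 use multipoint evaluation on each matrix entry. The sets in these four steps have at most $mK\ell$ elements, which gives their costs.

In step 8, Lemma 2 with $F$ the identity and $p=0$ gives $(P''P')_-$. The only remaining term is the constant one. It is the product of the $T_t^0$ over $I$, which costs $O(m\ell n^2)$.

**Theorem 1.** For every ellipsoidal loss and all $\mu_j,\rho_j,\beta_j$, a deterministic algorithm with lookahead computes the exact loss, the exact gradient $\nabla_h$ and the exact update (1) in amortized $\tilde O(Kd^2)$ operations per example. The matrix $W$ is available explicitly at the end of each phase.

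*Proof.* We check the specification of Run by induction on $|I|$. The case $|I|=1$ was treated above. Let $|I|=2\ell$ and $p=2\log_2\ell+1$, so that $\Sigma$ is a $(2\ell,p+2)$-summary.

Step 1 gives an $(\ell,p)$-summary for the complement of $S_{I'}$, as the first call requires. After steps 2 and 3, all states in $S_I$ are correct at the midpoint. The classes outside $S_I$ follow (3) throughout $I'$. By (5), step 4 gives an $(\ell,p)$-summary of their series at the midpoint. Step 5 therefore supplies the correct input to the second call, and steps 6–8 produce the required output.

The depth of the formulas grows by at most two per level of recursion, so it remains $O(\log D)$. Each $h$ is read only at its own leaf. The only future information used is the sets $S_t$ of the current phase, whose unions and differences are found by sorting.

Each of the $O(\log D)$ levels, including the leaves, costs $\tilde O(mKNn^2)$. Before the root call, we expand the series of the classes outside $S_I$ modulo $x^{\Lambda N}$. Its truncations form the initial summary. After the root call, we multiply the states of these classes by $P_I(c_j)$. These two operations cost $\tilde O(Dn^2)=\tilde O(mNn^2)$. Dividing by $N$ gives $\tilde O(mKn^2)$ per step, with $m=1$ and $n=3d$. ∎

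The proof does not require the updates to be invertible. In particular it covers the case $2\eta\|h\|^2=1$, where the factor $U$ of [1] becomes singular.

### 3.5 Extension to minibatches, momentum and many targets

Consider a minibatch $h_1,\dots,h_m$ with $m\le D$, and let $g_j$ be the gradient of its total loss with respect to $w_j$. With momentum $\gamma$ and weight decay $\lambda$, the update is

$$v_j\leftarrow\gamma v_j+\rho_jg_j,\qquad w_j\leftarrow(1-\lambda)w_j-\eta v_j .$$

Append $v_j$ to the state, so that $n=4d$. Non-target states again follow (3). The image of $T_t^1$ lies in the span of the $m$ vectors $(-\eta h_i,0,0,h_i)$, and $T_t^0$ can be applied in $O(mn)$ operations. At a leaf we need $O(m)$ products with $\Gamma$. We update the target states by applying $T_t(c_j)$ and adding the sparse terms. The proof of Theorem 1 gives $\tilde O(mKd^2)$ per minibatch, which is the same cost per example.

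The factor $K$ can also be reduced. Let $\mathrm{MM}(d,K)\ge d^2$ bound the cost of multiplying a $d\times d$ by a $d\times K$ matrix, and a $d\times K$ by a $K\times d$ matrix. Appendix A shows that Theorem 1 holds with cost $\tilde O(\mathrm{MM}(d,K))$. For $K\le d^{0.32}$ one has $\mathrm{MM}(d,K)=d^{2+o(1)}$ [15].

### 3.6 Generalization to several weight vectors and online targets

Now let the loss be $f(q_1,\dots,q_r,s,o_S)$, with $q_i=\sum_j\mu_{ij}o_j^2$ and $r$ fixed. This covers the squared error with an example-by-class weight matrix of rank $r$.

**Theorem 2.** After a precomputation that depends only on the class weights and multipliers, the exact loss, gradient and update can be computed without lookahead in amortized

$$\tilde O\big(d^3\,D^{1-1/\max(r,2)}\big)$$

operations per example.

The proof is in Appendix B.

## 4 Theoretical validation: lower bounds

We now show that the dependence on $D$ in both theorems is optimal up to logarithmic factors.

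**Model.** An algorithm is a deterministic program with finitely many real constants and unlimited memory. An operation reads at most two real cells, and performs $+,-,\times,\div$, a copy, an output or a comparison. Addresses and control flow depend on real data only through comparisons. The class weights and the initial matrix $W_0$ are inputs, and their preprocessing is free. The algorithms above fit this model, apart from the calls to $f$.

**Hard instance.** Take $\eta=\rho_j=1$ and

$$L=\tfrac12\sum_j(\alpha_t\cdot c_j)(o_j-y_j)^2,\tag{7}$$

where $c_j\in\mathbb R^r$ holds the weights of class $j$, and $\alpha_t\in\mathbb R^r$ arrives with example $t$. For $r=1$, this is the weighted squared error with a varying step size.

**Theorem 3.** Every algorithm that outputs the exact losses (7) has arbitrarily long runs on which its average cost per example is:

- **(a)** $\Omega\big(d^2(D/d)^{1-1/r}\big)$ for each fixed $r\ge1$, even with lookahead;
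- **(b)** $\Omega(\log D)$ for $r=1$, even with lookahead;
- **(c)** $\Omega(\sqrt D)$ for $r=1$ and one-hot targets, without lookahead.

Let $\Bbbk$ be the field generated by the program's constants. Call real inputs *generic* if they are algebraically independent over $\Bbbk$. Generic inputs exist in every open box, so the weights can be taken positive and the step sizes small.

In a finite run, every stored value is a rational function of the inputs. At generic inputs, two compared values are either different or identical as functions. The same operations are thus executed, at the same addresses, throughout a neighborhood of those inputs.

For a multi-index $e\in\mathbb N^r$, put $M_e=\sum_jc_j^e\,w_jw_j^T$.

**Lemma 3.** Consider a run with zero targets and generic $c_j,W_0,\alpha_t,h_t$. Let $J$ be an interval of $\ell$ steps. Let $\theta$ be a list of real inputs supplied before $J$, not including the $c_j$. Let $k$ be the rank of the Jacobian of $(M_e)_{1\le|e|\le\ell}$, taken at the start of $J$, with respect to $\theta$. Then during $J$ the algorithm reads at least $k$ values that were stored before $J$ and depend on $\theta$.

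*Proof.* Let $\delta$ be a direction in $\theta$ along which all previously stored values read during $J$ have derivative zero. It suffices to show that these $M_e$ also have derivative zero along $\delta$.

The last loss of $J$ is computed from those values and the inputs of $J$. Its derivative along $\delta$ therefore vanishes for all inputs of $J$ in an open set. That derivative is a polynomial in the inputs of $J$, so it vanishes identically.

Number the steps of $J$ from $1$ to $\ell$, and set all their hidden vectors equal to one unit vector $h$. The last loss becomes

$$\tfrac12\sum_j(\alpha_\ell\cdot c_j)\prod_{t<\ell}(1-\alpha_t\cdot c_j)^2\,(h^Tw_j)^2 .$$

For $0\le a<\ell$, the coefficient of $\alpha_{\ell,i_0}\alpha_{1,i_1}\cdots\alpha_{a,i_a}$ is $\frac12(-2)^a\,h^TM_eh$, where $e$ counts the occurrences of each index in $i_0,\dots,i_a$. Every $e$ with $1\le|e|\le\ell$ arises in this way. So $h^T(\partial_\delta M_e)h=0$ for all unit $h$. Since $\partial_\delta M_e$ is symmetric, it is zero. ∎

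The entries of this Jacobian are polynomials in the inputs, with rational coefficients. Its generic rank is therefore at least its rank at any particular point.

*Proof of (a).* Let $b=\lfloor D/d\rfloor$, $\ell=\lceil rb^{1/r}\rceil$ and $\theta=W_0$. The number of multi-indices with $1\le|e|\le\ell$ is

$$\binom{\ell+r}{r}-1\ge(1+\ell/r)^r-1\ge b .$$

Select $b$ of them. Distinct monomials are linearly independent functions, so there are points $\xi_1,\dots,\xi_b\in\mathbb R^r$ for which the matrix $(\xi_a^e)$ is invertible.

We evaluate the Jacobian at the following point. All earlier $\alpha_t$ are zero. For each $a$, a block of $d$ classes has weights $\xi_a$ and rows forming the identity matrix. All other rows are zero. Perturbing block $a$ by a matrix $X_a$ changes $M_e$, to first order, by

$$\sum_a\xi_a^e(X_a+X_a^T).$$

The rank is thus at least $b\,d(d+1)/2\ge Dd/4$. By Lemma 3, every interval of $\ell$ steps costs at least $Dd/8$ operations. Dividing by $\ell$ proves (a). ∎

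*Proof of (b).* Let $I,J$ be adjacent intervals of length $\ell\le D$, and let $\theta=(\alpha_t)_{t\in I}$. We evaluate the Jacobian at the following point. All $\alpha_t$ before $I$ are zero, and $h_t=e_1$ on $I$. The first $\ell$ rows equal $e_1$, and the others are zero. The $c_j$ are distinct numbers in $(0,1)$, and so are the $\alpha_t$ for $t\in I$. At the end of $I$, for $1\le k\le\ell$,

$$\frac{\partial(M_k)_{11}}{\partial\alpha_t}=-2\sum_{j\le\ell}c_j^k\cdot\Big(c_j\prod_{t'\in I}(1-\alpha_{t'}c_j)^2\Big)\cdot\frac1{1-\alpha_tc_j}.$$

This is the product of a Vandermonde, a diagonal and a Cauchy matrix, up to nonzero scalings, and all three are invertible. By Lemma 3, the algorithm reads during $J$ at least $\ell$ values written during $I$.

Build a complete binary tree over $N$ consecutive steps, where $N$ is the power of two in $(D/2,D]$. Apply this bound to the two halves of every internal node. A read is counted only at the lowest common ancestor of the time of the read and the time of the write. So these $N$ steps contain at least $\frac N2\log_2N$ reads. ∎

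*Proof of (c).* Take $h_t=e_1$ for all $t$, with generic $c_j,W_0,\alpha_t$. Let $\ell=\lfloor\sqrt D\rfloor$, with $D$ large. Consider a step $t>\ell$ whose label has not yet been chosen. Let $I$ be the preceding $\ell$ steps, and let $\tau$ be their total cost. All gradients below are with respect to $(\alpha_i)_{i\in I}$.

The number $q=\sum_jc_jo_j^2$ at step $t$ does not depend on the new label. Let $\mathbb F$ be the field generated over $\Bbbk$ by the operands of all operations in $I$, the $\alpha_i$ for $i\in I$, and the $\ell$ entries of $\nabla q$. Its transcendence degree over $\Bbbk$ is at most $2\tau+2\ell$. By the sum, product and quotient rules, every value written during $I$ has its gradient in $\mathbb F^\ell$. Values written earlier have gradient zero.

Suppose that the new label $j$ did not occur in $I$. Then

$$L=\tfrac12\alpha_t(q-2c_jo_j+c_j),\qquad\nabla o_j=-c_jo_j\Big(\frac1{1-\alpha_ic_j}\Big)_{i\in I}.$$

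Here $o_j\ne0$, because $o_j$ is a nonconstant polynomial in generic inputs.

Suppose also that, on this label, step $t$ reads at most $\ell-2$ values written during $I$. Then $\nabla L$ lies in the span of their gradients. Adding $\nabla q$, we find that $\nabla o_j$ lies in the real span of at most $\ell-1$ vectors of $\mathbb F^\ell$. Some nonzero $\zeta\in\mathbb F^\ell$ is orthogonal to all of them, and so

$$\sum_{i\in I}\frac{\zeta_i}{1-\alpha_ic_j}=0 .$$

The $\alpha_i$ are distinct and nonzero, so the left side is a nonzero rational function over $\mathbb F$, evaluated at $c_j$. Hence $c_j$ is algebraic over $\mathbb F$. Since the $c_j$ are algebraically independent over $\Bbbk$, this holds for at most $2\tau+2\ell$ classes.

At most $\ell$ labels occur in $I$. Therefore, whenever $2\tau+3\ell<D$, some label forces step $t$ to read at least $\ell-1$ values. We choose such a label whenever one exists. The algorithm is deterministic, so this defines a fixed input sequence.

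Now take any $2\ell$ consecutive steps. Either some $\ell$ consecutive steps among them cost at least $(D-3\ell)/2$, or each of the last $\ell$ steps costs at least $(\ell-1)/2$. In both cases the total is $\Omega(D)$, which is $\Omega(\sqrt D)$ per step. ∎

## 5 Conclusion and future work

Efficient exact training does not require the classes to be treated alike. With lookahead, arbitrary class weights and learning rates add only logarithmic factors to the $O(d^2)$ cost of the spherical case for one-hot targets. Removing lookahead, or adding a second weight vector, forces a power of $D$, whose exponent we determined.

These results concern arithmetic complexity. We have not implemented the algorithms and make no claim about their stability in floating point. Algorithm 1 uses $\tilde O(Dd^2)$ memory. For spherical losses, the method of [1, 2] remains preferable, since it needs no lookahead and costs only $O(d^2+Kd)$. It remains open whether that dependence on $K$ can be reached with arbitrary weights, and what the optimal dependence on $d$ is in Theorem 2.

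# Appendix

## A Version of the algorithm for many targets

Let $m=1$. The factor $K$ in Theorem 1 comes from two tasks on a set of at most $K\ell$ classes. The first is to compute every $P(c_j)u_j$, where $\deg P\le\ell$. The second is to expand the series of the set modulo $x^{\Lambda\ell}$. We perform both in $\tilde O(\ell\,\mathrm{MM}(d,K))$ operations.

First remove bundles of $K$ classes with a common node, for as long as possible. There are at most $\ell$ bundles. Evaluate $P$ at their nodes. For each bundle, one rectangular product gives the new states, and another gives $\sum_j\kappa_ju_ju_j^T$. It then remains to expand a sum of at most $\ell$ fractions per matrix entry.

Every remaining node occurs fewer than $K$ times. Sort the remaining classes by node and deal them cyclically into $K$ groups. Each group has at most $\ell$ classes, with distinct nodes. By interpolation, form an $n\times K$ polynomial matrix $H(z)$ of degree less than $\ell$ whose column $g$ equals $u_j$ at $z=c_j$, for every $j$ in group $g$.

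Evaluating column $g$ of $PH$ at the nodes of group $g$ solves the first task. For the second, put $\varphi_g=\sum_{j\text{ in group }g}\kappa_j/(1-c_jx)$. By (4), the required series is

$$\big(H\,\mathrm{diag}(\varphi_1,\dots,\varphi_K)\,H^T\big)_+,$$

and it suffices to know each $\varphi_g$ modulo $x^{(\Lambda+2)\ell}$. By evaluation and interpolation, these polynomial matrix products reduce to $\tilde O(\ell)$ rectangular products of real matrices.

At a leaf, the contribution of the targets to $\Gamma$ is one more rectangular product. All other work is $\tilde O(d^2)$ per step.

## B Detailed proof of Theorem 2

The nodes are now $c_j=\rho_j(\mu_{1j},\dots,\mu_{rj})\in\mathbb R^r$. Equation (3) holds with $T_t(z)=T_t^0+\sum_iz_iT_t^i$, and applying $T_t(c_j)$ to a vector costs $O(d)$. As in Section 3.1, we need the target states and $O(1)$ products with $\Gamma$, now for $r+1$ choices of masses. We use phases of length $N$, the largest power of two not exceeding $D^{1/\max(r,2)}$.

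**Targets.** Let $\bar u_j$ be the state that class $j$ would have if it had followed (3) at every step of the current phase. When $j$ first becomes a target, we compute $u_j=\bar u_j$ by replaying the phase, in $O(Nd)$ operations. From then on we update both vectors explicitly.

At most $KN$ classes are treated in this way, and $u_j=\bar u_j$ for all others. So $O(KNd)$ operations per step suffice to maintain these classes and to obtain $\Gamma v$ from $(\sum_j\kappa_j\bar u_j\bar u_j^T)v$.

**Moments.** Let $\bar M_e=\sum_j\kappa_jc_j^e\bar u_j\bar u_j^T$. A recursive call on an interval $I$ of length $\ell$ receives the $\bar M_e$ with $|e|\le2\ell$, and returns $P_I$. A leaf uses $\bar M_0$.

An internal call first runs its first half, which returns $P'=\sum_aP'_az^a$ of total degree at most $\ell/2$. The moments for the second half are

$$\sum_{a,b}P'_a\,\bar M_{e+a+b}\,P_b'^T\qquad(|e|\le\ell),$$

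and they involve only moments that the call received. They are coefficients of a product of three matrices of Laurent polynomials in $r$ variables, with exponents of size $O(\ell)$. By Kronecker substitution, this product and the product $P''P'$ cost $\tilde O(d^3\ell^r)$. The whole recursion thus costs $\tilde O(d^3N^r)$, which is $\tilde O(d^3D)$.

**Phase boundaries.** We use the following result of van der Hoeven and Lecerf [16], which is classical for $r=1$. Fix $r$ and any $D$ points of $\mathbb R^r$. After a precomputation depending only on the points, a polynomial of degree $O(D^{1/r})$ can be evaluated at all of them in $\tilde O(D)$ field operations. Applied to each entry of $P_I$, this gives all final states in $\tilde O(d^2D)$ operations.

The initial moments require the transposed map $(\gamma_j)_j\mapsto(\sum_j\gamma_jc_j^e)_{|e|\le2N}$. Following the evaluation algorithm on a polynomial $g$ with indeterminate coefficients gives a straight-line program of size $\tilde O(D)$ for $\sum_j\gamma_jg(c_j)$. The required sums are its partial derivatives with respect to the coefficients of $g$.

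By the Baur–Strassen theorem [17], all partial derivatives of a straight-line program can be computed with a constant factor overhead. These derivatives do not depend on $g$, so we fix any $g$ for which no division by zero occurs. The resulting program is part of the precomputation. Applying it to each matrix entry gives the initial moments in $\tilde O(d^2D)$ operations.

A phase therefore costs $\tilde O(d^3D+KdN^2)=\tilde O(d^3D)$, since $N^2\le D$ and $K\le d$. Dividing by $N$ proves the theorem. ∎
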